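# Permutation-free array redistribution through fixed tile placements: constructions and obstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Arrays that are tiled across accelerators often have to be re-tiled during a computation. Rink, Paszke, Vytiniotis and Schmid synthesize such redistributions from collective operations, optimally up to one final permutation of the tiles. We ask whether the tiles of every tiling can be assigned to devices in advance so that this permutation is never needed. We use their cost model and let an all-to-all reorder its send buffer locally.

We prove that such an assignment exists exactly when each device can be given a point of the array that it holds in every tiling. On $2^m$ devices, Sobol's nets then remove all permutations for arrays of rank at most three, and we determine the other shapes for which this is possible.

We then prove two obstructions for arrays whose dimensions are divisible by the number of devices. On $3\cdot2^k$ devices with $k\ge8$, permutations can be avoided in rank two but not in rank three. For a set of device counts of density one, they cannot be avoided even in rank two. Under the same divisibility assumption, whenever permutations cannot be avoided, every assignment makes some redistribution cost twice as much as the all-to-all that it requires.

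## 1 Introduction

Partitioners for deep learning cut arrays into rectangular tiles and spread the tiles over a mesh of devices [2, 3]. When consecutive operations prefer different tilings, the array must be redistributed. Rink et al. [1] do this with four collectives: `dynslice`, `allgather`, `alltoall` and `allpermute`. They search for a shortest path between *weak types*, which record the shape of the tiles but not their owners. One `allpermute` then delivers the tiles to the right devices. This permutation is the additive term in their Near Optimality Theorem, and it can double the cost.

The permutation is needed because the owners of the tiles are prescribed. A compiler, however, often chooses these owners itself. Can it choose them once, for all weak types together, so that no redistribution needs a permutation? We call such a choice a *coherent table*.

Let $P$ be the number of devices, and let $\rho(P)$ be the largest rank in which every array shape has a coherent table. Throughout, an `alltoall` may reorder its send buffer locally. Our contributions are the following.

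- We show that a table is coherent exactly when each device holds one fixed point of the array in all tilings. This is also exactly when the additive term of [1] vanishes for all pairs of weak types. (Section 4)
- For prime powers the point sets that arise are the classical nets of numerical integration, so $\rho(p^m)=p+1$ for $m\ge2$. For $P=2^m$ we classify all shapes. The distributed types of [1], over one device map, reach only rank two. (Section 5)
- We prove that $\rho(2^kq)\le2$ if $q\ge3$ is odd and $k\ge3\lfloor\log_2q\rfloor+5$. The logarithmic order of this threshold is best possible. (Section 6)
- We prove that $\rho(P)=1$ for almost all $P$. Among device counts built from a fixed finite set of primes, only bounded multiples of prime powers can have $\rho(P)\ge2$. The multiples $2p^k$, $3p^k$ and $5p^k$ do. (Section 7)

The main text outlines the arguments. Complete proofs appear in Appendix A.

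## 2 Background and motivation

### 2.1 Grids and placements

Fix $P\ge2$ devices and an array of shape $(s_1,\dots,s_r)$, rescaled to the cube $[0,1)^r$. We write $[n]=\{0,\dots,n-1\}$. The shape is *divisible* if $P\mid s_i$ for all $i$.

A *grid* is a tuple $a=(a_1,\dots,a_r)$ such that $a_i\mid s_i$ for all $i$ and $|a|=\prod_ia_i$ divides $P$. It cuts dimension $i$ into $a_i$ equal half-open intervals, and the resulting boxes are its *tiles*. Over a mesh with axes of prime size, grids are the weak types of [1]. A grid is *full* if $|a|=P$. Its tiles have $L(a)=\prod_i s_i/|a|$ elements.

A *placement* of $a$ is a map $f$ from devices to tiles under which each tile has $P/|a|$ holders. Placements are the physical content of the device assignments of [1].

### 2.2 Collective operations

A *step* $a\to a'$ is one of the following operations, where $n\ge2$ and both $a$ and $a'$ are grids.

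- **`dynslice`** multiplies some $a_i$ by $n$. Each device keeps part of its tile. The cost is $0$.
- **`allgather`** divides some $a_i$ by $n$. Devices form groups of $n$ whose tiles make up a tile of $a'$, and all members receive that tile. The cost is $L(a')$.
- **`alltoall`** divides some $a_i$ by $n$ and multiplies another $a_j$ by $n$. Devices form groups as for the `allgather` in dimension $i$. Each group cuts the union of its tiles into $n$ tiles of $a'$ and gives one to each member. The cost is $L(a)$.

An **`allpermute`** turns any placement of $a$ into any other, at cost $L(a)$.

These are the costs of [1], and we depart from their rules in one respect. There, the position of a device in its group determines which piece it receives in an `alltoall`. We let the group choose. This amounts to a local, device-dependent reordering of the send buffer and transfers no additional data. Our constructions use this freedom. Our impossibility results hold with or without it.

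**Lemma 2.1 (Overlap Lemma).** *A step $a\to a'$ can take a placement $f$ to a placement $f'$ if and only if $f(d)\cap f'(d)\ne\emptyset$ for every device $d$.*

Let $w(a,a')$ be the least cost of a sequence of steps from $a$ to $a'$. No program between placements of these grids is cheaper. The lowering of [1] connects any two such placements at cost at most $w(a,a')+L(a')$.

## 3 Challenge: choosing placements in advance

A *table* assigns a placement $f_a$ to every grid $a$. It is *coherent* if every step $a\to a'$ can take $f_a$ to $f_{a'}$.

> *Permutation-free redistribution: given $P$ and a shape, find a coherent table.*

The difficulty is that the graph of steps has cycles.

**Example 3.1.** Over the mesh `{x:2, y:2}`, consider three consecutive `alltoall` operations:

```
[2{x}4, 2{y}4, 4] → [4, 2{y}4, 2{x}4] → [2{y}4, 4, 2{x}4] → [2{y}4, 2{x}4, 4]
```

The weak type returns to where it started, but the two axes have been swapped. No other use of the axis names avoids this.

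Suppose instead that device $(x,y)$ always takes half $x$ of the first dimension, half $y$ of the second, and half $x\oplus y$ of the third. Any two of these bits identify the device, so all three grids receive placements. By Lemma 2.1 each step is a single `alltoall`, and the cycle closes.

In the example, the interval that a device holds in one dimension does not depend on how the other dimensions are cut. The next section shows that this is forced.

## 4 Anchors and universal nets

**Theorem 4.1 (Anchor Theorem).** *For any shape and any table, the following are equivalent.*

1. *For all grids $a,a'$, some program takes $f_a$ to $f_{a'}$ at cost $w(a,a')$.*
2. *The table is coherent.*
3. *Each device $d$ has a point $z(d)\in[0,1)^r$, its* anchor*, that lies in $f_a(d)$ for every grid $a$.*

Over a coherent table every sequence of steps runs unchanged. In particular, the sequences found by the search of [1] keep their cost and their memory bound and need no permutation.

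**Definition 4.2.** A *universal net* of order $P$ and rank $r$ is a set of $P$ points in $[0,1)^r$ such that, for every factorization $P=a_1\cdots a_r$, each tile of $(a_1,\dots,a_r)$ contains exactly one point.

**Theorem 4.3 (Net Theorem).** *A universal net of order $P$ and rank $r$ gives a coherent table for every shape of rank $r$. Suppose that no such net exists and that the shape is divisible. Then every table has an `alltoall` step $a\to a'$ between full grids such that every program from $f_a$ to $f_{a'}$ costs at least $2w(a,a')$.*

Deleting a coordinate preserves universal nets. Hence $\rho(P)$ is the largest rank of a universal net of order $P$, and it is at least $1$. The following observation is immediate from the definition.

**Lemma 4.4 (Restriction Lemma).** *Let $|a|$ divide $P$. The points of a universal net of order $P$ that lie in one tile of $a$ form, after rescaling, a universal net of order $P/|a|$. Hence $\rho(P)\le\rho(P')$ whenever $P'\mid P$.*

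## 5 Meshes of prime-power size

For a prime $p$, a universal net of order $p^m$ is a $(0,m,r)$-net in base $p$. The existence of these nets is classical.

**Proposition 5.1** (Sobol' [4], Faure [5], Niederreiter [6]). *If $p$ is prime, then $\rho(p)=\infty$, and $\rho(p^m)=p+1$ for $m\ge2$.*

For $p=2$ the resulting table is easy to compute. Read the device number as a polynomial $d(t)$ over $\mathbb F_2$ of degree less than $m$. The binary digits of the three anchor coordinates are

- the coefficients of $d(t)$, lowest first;
- the coefficients of $d(t+1)$, lowest first;
- the coefficients of $d(t)$, highest first.

The tile index for $a_i=2^k$ consists of the first $k$ digits of coordinate $i$.

Three coordinates are what matrix multiplication needs. For any grid on its three indices, let each device compute the block that contains its anchor. Its operand tiles are then those containing the projections of its anchor, so the operands are already aligned.

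When dimensions are not divisible by $P$ there are fewer grids. For powers of two we can say exactly when this helps.

**Theorem 5.2.** *Let $P=2^m$ and $\gcd(s_i,P)=2^{c_i}$. A coherent table exists if and only if $m=1$, or at most three $c_i$ are positive, or $\sum_ic_i\le m+1$.*

The exclusive-or in Example 3.1 cannot be avoided.

**Proposition 5.3.** *Let $P=p^m$ with $p$ prime and $m\ge2$, and let the shape be divisible. A coherent table whose placements are all given by distributed types of [1], over one mesh with prime axes and one device map, exists if and only if $r\le2$.*

Coherent tables are also optimal if data is moved point to point.

**Corollary 5.4.** *Let $P$ be a prime power and let the table be coherent. For all grids $a,a'$, every device already holds under $f_a$ as much of its tile under $f_{a'}$ as any two placements of these grids would allow.*

## 6 Mixed meshes in rank three

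We now turn to device counts such as $768=3\cdot2^8$, where tiles have to be cut in more than one base.

**Theorem 6.1 (Odd Factor Theorem).** *Let $q\ge3$ be odd and let $k\ge3\lfloor\log_2q\rfloor+5$. If $2^kq$ divides $P$, then $\rho(P)\le2$.*

The proof attaches a parity to the boxes of a binary net. Consider a net of order $2^m$ and rank three, and write $x[a]\in\mathbb F_2$ for the $(a+1)$-st binary digit of $x$. A *box of level* $(a,b,c)$ is a tile of $(2^a,2^b,2^c)$.

If $a+b+c=m-2$, such a box contains four net points $z$. On these points any two of the bits $z_1[a],z_2[b],z_3[c]$ take all four values. The sum of the three bits is therefore the same for all four points, and we call it the *parity* of the box. Let $\pi_{a,b,c}(x)$ be the parity of the box that contains $x\in[0,1)^3$. We write $\partial\delta(b)=\delta(b+1)+\delta(b)$ for the difference operator over $\mathbb F_2$.

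**Lemma 6.2 (Degree Lemma).** *Let $1\le j\le a\le m-2$ and $M=m-2-a$. Let $u,u'\in[0,1)$ agree in their first $a-j$ digits and differ in the next. For $y,y'\in[0,1)$ and $0\le b\le M$, put*
$$\delta(b)=\pi_{a,b,M-b}(u,y,y')+\pi_{a,b,M-b}(u',y,y').$$
*Then $\partial^j\delta(b)=1$ for $0\le b\le M-j$. If $j=1$, then $\delta(b)=\kappa+b$ for a constant $\kappa$ that does not depend on $y,y'$.*

Thus parities reveal how far apart two intervals are in the binary tree of the first coordinate. A net of order $2^kq$ contains binary nets in slabs of thickness $1/q$, along each of the three axes. We show that all of them induce the same parities on the dyadic boxes of the cube. But two intervals that are siblings for the slabs along the second and third axes are not siblings for the slabs along the first. Their parities would then have two different degrees.

The threshold in Theorem 6.1 has to depend on $q$.

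**Proposition 6.3 (Extension).** *Let $q$ be prime and $n\ge2$.*

1. *If $\rho(n)\ge2$ and $q\equiv1\pmod n$, then $\rho(nq)\ge2$.*
2. *If $n=2^k$ and $q\equiv1\pmod{n^2}$, then $\rho(nq)\ge3$.*

By Linnik's theorem [14], the least prime congruent to $1$ modulo $N$ is at most $N^{O(1)}$. Together with Theorem 6.1, this shows that the least odd prime $q$ with $\rho(2^kq)\ge3$ is $2^{\Theta(k)}$.

## 7 Mixed meshes in rank two

For matrices, a small odd factor does no harm.

**Proposition 7.1.** *Let $p\ne q$ be primes. If $k\le1$ or $p^2\equiv\pm1\pmod q$, then $\rho(qp^k)\ge2$. In particular, $\rho(2p^k)$, $\rho(3p^k)$ and $\rho(5p^k)$ are at least $2$ for every prime $p$ and every $k$.*

Proposition 6.3 also gives $\rho(P)\ge2$ for some $P$ with arbitrarily many distinct prime factors. Nevertheless, such device counts are rare. The obstruction is an abundance of nearly equal divisors, which is measured by the Erdős–Hooley function
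$$\Delta(P)=\max_{u>0}\#\{d\mid P:\ u<d\le \mathrm eu\}.$$

**Theorem 7.2 (Close Divisors Theorem).** *Let $p<q$ be primes that divide $P$. If $\Delta(P)\ge8\,(40p^2q^2)^5$, then $\rho(P)=1$.*

Close divisors give many grids whose tiles have nearly the same shape but drift out of phase. A box of that shape in a random position is then very likely to be close to some tile, and so to contain exactly one point. We arrange this for two shapes whose widths are in the ratio $p:q$. Bézout's identity then yields a weighted count of points that must equal $1$, although a single point contributes $p$ to it.

**Corollary 7.3.**

1. *The set of $P$ with $\rho(P)\ge2$ has natural density zero.*
2. *For every finite set $S$ of primes there is a constant $C$ with the following property. If all prime factors of $P$ lie in $S$ and $\rho(P)\ge2$, then $P=cp^k$ with $p\in S$ and $c\le C$.*

The constant in Theorem 7.2 is very large. A smaller example comes from a problem of Steinhaus. There are no $18$ numbers in $[0,1)$ such that, for every $n\le18$, the first $n$ lie in different intervals $[i/n,(i+1)/n)$ [13]. List the points of a universal net of rank two by their first coordinate. For $n\mid P$, the first $n$ points fill one column of the grid $(P/n,n)$, so their second coordinates lie in different such intervals. Hence $\rho(P)=1$ for every multiple of $\operatorname{lcm}(1,\dots,18)=12\,252\,240$.

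## 8 Discussion

The table below collects the values of $\rho$ that we have determined.

| Number of devices $P$ | $\rho(P)$ |
|---|---|
| prime | $\infty$ |
| $p^m$ with $p$ prime and $m\ge2$ | $p+1$ |
| $2^kq$ with $k\ge2$ and a prime $q\equiv1\pmod{4^k}$ | $3$ |
| $3\cdot2^k$ with $k\ge8$ | $2$ |
| $5\cdot2^k$ with $k\ge11$ | $2$ |
| $2^a3^b$ with $\min(a,b)$ sufficiently large | $1$ |
| almost all $P$ | $1$ |

We have not determined $\rho(P)$ for every $P$. In particular, we do not know the least $P$ with $\rho(P)=1$, or whether $\rho(9\cdot2^k)\ge2$ for all $k$.

Our constructions apply when the compiler controls the placements. An array that arrives in a placement outside the table needs one permutation to enter it. Like [1], we count data volume and ignore network topology, and the groups that a net induces need not be well connected in hardware. We have made no measurements.

Higher ranks become possible if some grids are given up. On $2^m$ devices, a fourth dimension can be added if it is only ever cut into powers of four. Its digits come from expanding $d(t)$ in powers of $t^2+t+1$, as in the nets of Tezuka [7, 8].

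## 9 Related work

**Redistribution.** Weak types, device maps and the cost model are due to Rink et al. [1], which is the closest work. GSPMD [2] also uses a collective permutation to correct the order of devices. Recent work derives transfer schedules [19] and optimal bandwidth [18] for resharding. In all of these, the source and target placements are part of the input.

**Choosing owners.** Herault et al. [15] and COSTA [16] relabel processes to minimize the volume of one redistribution, by solving an assignment problem. HybridFlow [17] arranges its parallel groups so that training and generation shards overlap. Corollary 5.4 attains the optimal volume for all pairs of grids simultaneously, wherever a coherent table exists on a prime-power mesh. Multipartitioning [20] uses Latin-square-like assignments of tiles for a different purpose, the balancing of line sweeps.

**Nets and Latin squares.** Proposition 5.1 is known, and Theorem 5.2 adapts the standard arguments for it. Nets in a single base are equivalent to ordered orthogonal arrays, also when the coordinates have different granularities [8]. Bilyk and Feldheim [10] describe planar binary nets by signs on dyadic boxes. Hofer and Suzuki [9] classify the digital binary nets of rank three. Lemma 6.2 expresses a related rigidity and does not assume that the net is digital.

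In a *factor pair Latin square* of Hammer and Hoffman [11], each symbol occupies a universal net of rank two. Such squares exist for prime powers and for twice a prime, which gives those cases of Proposition 7.1. They do not exist for some orders, such as $12$. A single net is a weaker requirement, and one of order $12$ does exist. Corollary 7.3 shows that for almost all orders not even one symbol can be placed. We know of no earlier form of Theorems 6.1 and 7.2, or of the connection between nets and redistribution.

## Appendix A Proofs of lemmas and theorems

### Proof of Lemma 2.1

In each kind of step a device's old and new tiles intersect. Conversely, assume that they intersect for every device.

For `dynslice` this gives $f'(d)\subseteq f(d)$, as required. For `allgather` it gives $f(d)\subseteq f'(d)$. Within each tile of $a'$, we form groups by taking one holder of each of its $n$ subtiles.

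For `alltoall`, both $f(d)$ and $f'(d)$ lie in one tile $T$ of the grid obtained from $a$ by dividing $a_i$ by $n$. View the devices belonging to $T$ as edges between its $n$ old tiles and its $n$ new tiles. This bipartite multigraph is regular of degree $P/|a|$. By König's theorem it splits into perfect matchings, which are the groups. ∎

### Proof of Theorem 4.1

Lemma 2.1 shows that (3) implies (2). Executing an optimal sequence of steps shows that (2) implies (1).

Assume (1). If $a$ divides $a'$ entrywise, then $w(a,a')=0$. Only `dynslice` is free, so $f_{a'}(d)\subseteq f_a(d)$.

Let $\langle n\rangle_i$ have entry $n$ in position $i$ and $1$ elsewhere, and let $g_i=\gcd(s_i,P)$. Choose $z_i(d)$ in the $i$-th side of $f_{\langle g_i\rangle_i}(d)$. For any grid $a$, the grid $\langle a_i\rangle_i$ divides both $a$ and $\langle g_i\rangle_i$. The first relation shows that $f_a(d)$ and $f_{\langle a_i\rangle_i}(d)$ have the same $i$-th side. The second shows that this side contains $z_i(d)$. This proves (3). ∎

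### Proof of Theorem 4.3

Given a universal net, use its points as anchors. A tile of a grid $a$ is a union of $P/|a|$ tiles of some factorization of $P$, so it contains $P/|a|$ anchors. We therefore obtain placements, and Theorem 4.1 applies.

Now let the shape be divisible, and suppose that every `alltoall` step between full grids can take $f_a$ to $f_{a'}$. Choose $z_i(d)$ in the $i$-th side of $f_{\langle P\rangle_i}(d)$. From a full grid $a$ we reach $\langle P\rangle_i$ by moving the other entries into dimension $i$, one at a time. Each of these steps shrinks the $i$-th side of every device's tile. Hence $z(d)\in f_a(d)$, and the points $z(d)$ form a universal net.

So if no net exists, some such step $a\to a'$ fails. Put $L=L(a)$. On a full grid, no `dynslice` is possible, an `allgather` costs at least $2L$, and the other two operations cost $L$ and leave the grid full. Thus $w(a,a')=L$, and a program of cost less than $2L$ is a single `alltoall` or `allpermute`. Neither takes $f_a$ to $f_{a'}$. ∎

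### Proof of Proposition 5.1

We include the standard argument. For $P=p$, take the points $(i/p,\dots,i/p)$ with $i\in[p]$.

For $P=p^m$, take the polynomials $d$ over $\mathbb F_p$ of degree less than $m$. For $\alpha\in\mathbb F_p$, the base-$p$ digits of coordinate $\alpha$ are the coefficients of $d(t+\alpha)$, lowest first. The digits of coordinate $\infty$ are the coefficients of $d$, highest first.

Suppose that $d$ and $d'$ share a tile of the grid with entries $p^{k_\alpha}$, where $\sum_\alpha k_\alpha=m$. Then $d-d'$ has degree less than $m-k_\infty$. It is also divisible by $\prod_{\alpha\in\mathbb F_p}(t-\alpha)^{k_\alpha}$, which has degree $m-k_\infty$. So $d=d'$, and each tile contains exactly one point.

For the upper bound, Lemma 4.4 lets us take $m=2$. Fix one point. For each coordinate, $p-1$ other points share its first digit, and no other point does so for two coordinates. Hence $r(p-1)\le p^2-1$. ∎

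### Proof of Theorem 5.2

Dimensions with $c_i=0$ are never cut and can be ignored. The first two cases then follow from Proposition 5.1.

If $\sum_ic_i\le m+1$, identify the devices with the vectors of even weight in $\mathbb F_2^{m+1}$. Use disjoint sets of $c_i$ bits as the leading digits of the coordinates $z_i$. Any $m$ of the bits are jointly uniform, so these anchors define placements.

Otherwise $m\ge2$, $\sum_ic_i\ge m+2$, and we may assume $c_1,\dots,c_4>0$. Choose $0\le k_i\le c_i$ with $\sum_ik_i=m-2$ and $k_i<c_i$ for $i\le4$. In a coherent table, a tile of the grid $(2^{k_i})_i$ contains four anchors. Halving it in any two of the first four dimensions separates all four. The four halvings therefore split the anchors into two pairs in four different ways, but only three such splittings exist. ∎

### Proof of Proposition 5.3

Let the axes be $x_1,\dots,x_m$. In rank two, use the anchors $(0.x_1\cdots x_m,\ 0.x_m\cdots x_1)$ in base $p$. Each resulting placement is given by a distributed type.

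Let $r\ge3$. By Theorem 4.1 the tile index in dimension $i$ depends only on the device and on $a_i$. So the set of axes used by dimension $i$ depends only on $a_i$. In the grids $(P/p,p,1,\dots)$ and $(P/p,1,p,\dots)$, the first dimension uses the same $m-1$ axes. The remaining axis must be used by dimension two when $a_2=p$, and by dimension three when $a_3=p$. The type of $(1,p,p,1,\dots)$ would then use this axis twice. ∎

### Proof of Corollary 5.4

Intervals of the form $[i/p^k,(i+1)/p^k)$ are nested or disjoint. So a tile of $a$ and a tile of $a'$ are either disjoint or meet in volume $\prod_i1/\max(a_i,a_i')$. The tiles $f_a(d)$ and $f_{a'}(d)$ meet in $z(d)$. ∎

### Proof of Lemma 6.2

Let $\alpha+b+c=m-4$ and $x\in[0,1)^3$. We claim that
$$\pi_{\alpha+1,b+1,c}(x)+\pi_{\alpha+1,b,c+1}(x)+\pi_{\alpha,b+1,c+1}(x)=x_1[\alpha]+x_2[b]+x_3[c].\tag{1}$$
The box of level $(\alpha+1,b+1,c+1)$ around $x$ contains a net point $z$. Evaluate all three parities at $z$. The digits $z_1[\alpha+1]$, $z_2[b+1]$ and $z_3[c+1]$ each occur twice and cancel. The remaining three digits are shared by $z$ and $x$. This proves (1).

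Define $\delta_\alpha$ like $\delta$, with $\alpha$ in place of $a$, so that $\delta=\delta_a$. Adding (1) at $(u,y,y')$ and at $(u',y,y')$ gives
$$\partial\delta_{\alpha+1}(b)=\delta_\alpha(b+1)+u[\alpha]+u'[\alpha]\qquad(0\le b\le m-4-\alpha).$$
For $\alpha=a-j$ we have $\delta_\alpha=0$ and $u[\alpha]\ne u'[\alpha]$, so $\partial\delta_{a-j+1}=1$. For $i\ge1$, the same identity gives $\partial^{i+1}\delta_{\alpha+1}(b)=\partial^i\delta_\alpha(b+1)$. By induction, $\partial^j\delta_a=1$.

If $j=1$, then $\delta(b)=\kappa+b$ with $\kappa=\delta(0)=\delta(M)+M$. Now $\delta(0)$ does not depend on $y$, and $\delta(M)$ does not depend on $y'$. So $\kappa$ depends on neither. ∎

### Proof of Theorem 6.1

Put $\lambda=\lfloor\log_2q\rfloor\ge1$. By Lemma 4.4 we may take $k=3\lambda+5$ and $P=2^kq$. Suppose that a universal net of rank three exists. Along each axis, cut the cube into $q$ equal slabs. By Lemma 4.4 each slab, rescaled, carries a binary net of order $2^k$.

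*A common parity.* Let $B$ be a box of level $(a,b,c)$ in the original cube, with $a+b+c=k-2$. Call a point $z\in B$ even if $z_1[a]+z_2[b]+z_3[c]=0$.

Cut $B$ into $q$ equal slices along axis $i$. Each slice is a box of level $(a,b,c)$ in one of the slab nets along that axis, and it contains four points. In a slice other than the middle one, the $i$-th of the three bits is constant and the other two take all four values. Such a slice has exactly two even points.

The middle slice has the same centre as $B$. So it has four even points if its parity in its slab net is $0$, and none otherwise. The number of even points in $B$ therefore determines the parity of the middle slice. In particular, this parity is the same for all three axes. Call it $S(B)$.

Now put $a=\lambda+2$ and $M=k-2-a=2\lambda+1$. Let $I=[0,2^{-a})$ and $I'=[2^{-a},2^{1-a})$. For $0\le b\le M$, define
$$\delta(b)=S\big(I\times[0,2^{-b})\times[0,2^{b-M})\big)+S\big(I'\times[0,2^{-b})\times[0,2^{b-M})\big).$$
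We compute $\delta$ in the first slab along each axis.

*First axis.* After rescaling, the middle parts of $I$ and $I'$ are the intervals of level $a$ with indices $(q-1)/2$ and $(3q-1)/2$. Both indices are less than $2^a$, so both intervals lie in the first slab. The indices differ by $q\ge3$. Lemma 6.2 therefore applies with $y=y'=0$ and some $j$ satisfying $2\le j\le a\le M$. It gives $\partial^j\delta(0)=1$.

*Second axis.* The middle part of $[0,2^{-b})$ has index $(q-1)/2$, so it lies in the first slab whenever $b\ge\lambda$. In this slab the first coordinate is not rescaled, and $I,I'$ differ only in their last digit. The case $j=1$ of Lemma 6.2 gives $\delta(b)=\kappa+b$ for $\lambda\le b\le M$.

*Third axis.* In the same way, $\delta(b)=\kappa'+b$ for $0\le b\le M-\lambda$.

The last two ranges overlap, so $\delta(b)=\kappa+b$ for all $b$. Then $\partial^j\delta=0$ for every $j\ge2$, which contradicts the computation along the first axis. ∎

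### Proof of Proposition 6.3

Let $r=2$ in case (1) and $r=3$ in case (2), and put $t=(q-1)/n^{r-1}$. Take a universal net of order $n$ and rank $r$, and let $V\subseteq[n]^r$ be the set of cells of side $1/n$ that it occupies. Label $nq$ devices with cells, using every cell $t$ times and every cell of $V$ once more.

We construct the first coordinate of the anchors. The other coordinates are constructed in the same way, independently.

Write $V=\{(u,V(u)):u\in[n]\}$. Let $W_0$ be the word $V(0)\cdots V(n-1)$ over the alphabet $[n]^{r-1}$. If $r=3$, obtain $W_s$ for $s\in[n]$ by taking the bitwise exclusive-or of $s$ with the first component of every letter. This operation permutes the dyadic intervals of each length, so every $W_s$ again describes a universal net. In both cases, the $n^{r-2}$ words together contain each letter exactly once.

Divide the positions $[nq]$ into $n$ *slabs* of $q$ consecutive positions, and also into $q$ *blocks* of $n$ consecutive positions. Write $W_0$ in each block that contains the first or last position of a slab. Since $q\equiv1\pmod n$, slab $u$ starts at offset $u$ of one block and ends at offset $u$ of a later block. From these two blocks it receives the letters of $W_0$ and one more copy of $V(u)$.

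The rest of the slab consists of $tn^{r-2}-1$ whole blocks. Fill them with $t-1$ copies of $W_0$ and $t$ copies of every other word. The letters in slab $u$ now match, with multiplicity, the labels whose first entry is $u$. Assign the devices to matching positions, and give the device at position $\ell$ the coordinate $z_1=\ell/(nq)$. Once this is done for all coordinates, each anchor lies in the cell that labels its device.

In a factorization of $nq$ exactly one entry is divisible by $q$, say $a_1=qa_1'$. A tile then selects $n/a_1'$ consecutive positions in one block. Its anchors correspond to the points in a tile of $(a_1',a_2,\dots,a_r)$, in the net described by that block's word. There is exactly one such point. ∎

### Proof of Proposition 7.1

We construct permutations $X_k$ of $[n_k]$, where $n_k=qp^k$, such that the points $(X_k(y)/n_k,\ y/n_k)$ form a universal net. We maintain the invariant
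$$C_k(y):=\lfloor X_k(y)/p^k\rfloor\equiv\gamma_k+\sigma_ky\pmod q,\qquad\sigma_k\not\equiv0.$$
Start with $X_0(y)=py\bmod q$, so that $\sigma_0\equiv p$.

Suppose that $\sigma_k\equiv\pm p$. For $y\in[n_k]$ and $h\in[p]$, put $X_{k+1}(py+h)=X_k(y)+n_ke$. Here $e\in[p]$ is determined by
$$(C_k(y)+qe)\bmod p=\begin{cases}p-1-h&\text{if }\sigma_k\equiv p,\\ h&\text{otherwise.}\end{cases}$$
For each $y$ the map $h\mapsto e$ is a bijection, so $X_{k+1}$ is a permutation.

We have $C_{k+1}(py+h)=\lfloor(C_k(y)+qe)/p\rfloor$. Modulo $q$, the product $pC_{k+1}(py+h)$ therefore equals $\gamma_k-p+1+(py+h)$ in the first case and $\gamma_k-(py+h)$ in the second. So the invariant holds with $\sigma_{k+1}\equiv\pm p^{-1}$. The first extension is always possible. If $p^2\equiv\pm1$, then $\sigma_{k+1}\equiv\pm p$ and the construction continues indefinitely.

It remains to check each grid $(a,b)$ with $ab=n_{k+1}$.

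- If $p\mid a$, each tile lies in one of $p$ vertical strips. Such a strip holds a rescaled copy of the previous net, with each point moved within its row of height $1/n_k$. Since $b\mid n_k$, the tile contains one point.
- If $a=1$, each tile is a single row.
- If $a=q$, each tile consists of $q$ consecutive rows and one prescribed value of $C_{k+1}$. By the invariant, that value occurs exactly once in these rows.

For the last sentence of the proposition, note that every nonzero square modulo $2$, $3$ or $5$ is $\pm1$. The case $p=q$ is Proposition 5.1. ∎

### Proof of Theorem 7.2

Suppose that a universal net of rank two exists, and extend it periodically to the plane. Put $\eta=1/(40p^2q^2)$ and $Q=P/(pq)$.

*A cluster of divisors.* Some interval $(u,\mathrm eu]$ contains at least $8\eta^{-5}$ divisors $d$ of $P$. A quarter of them share the value of $\gcd(d,pq)$. Dividing by this value gives at least $2\eta^{-5}$ divisors of $Q$ in an interval $(u',\mathrm eu']$. Cut that interval into $2\eta^{-2}$ equal pieces. One piece contains a set $A$ of divisors of $Q$ with
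$$|A|\ge\eta^{-3},\qquad A\subseteq[a_0,(1+\eta^2)a_0],\qquad a_0=\min A.$$

Put $b_0=Q/a_0$. Cover the plane by *cells* of width $1/(pqa_0)$ and height $1/(pqb_0)$, with the origin of the cells uniformly random in $[0,1)^2$. A *block* is a rectangle of $p\times q$ or $q\times p$ cells, and its area is $1/P$. Call a block *exact* if it contains exactly one point.

*Each block is exact with probability at least $1-13\eta$.* We treat a block $B$ that is $p$ cells wide. The other case is symmetric. Its lower left corner $(x,y)$ is uniform modulo $1$.

For $a\in A$, let $E_a$ be the event that the fractional parts of $qax$ and $p(Q/a)y$ are both less than $\eta$. It has probability $\eta^2$.

Let $\chi$ be the periodic indicator function of $[0,\eta)$. Its Fourier coefficients satisfy $|\hat\chi(n)|\le1/(\pi|n|)$ for $n\ne0$. For distinct $a,a'\in A$, write $a/a'=v/v'$ in lowest terms. The larger of $v,v'$ is at most $1+\eta^2$ times the smaller, so $v,v'\ge\eta^{-2}$. By Parseval's identity,
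$$\int_0^1\chi(vx)\chi(v'x)\,dx=\eta^2+\sum_{n\ne0}\hat\chi(v'n)\hat\chi(-vn)\le\eta^2+\frac1{3vv'}\le\eta^2+\frac{\eta^4}3.$$
The same estimate applies to the second coordinate, so $\Pr(E_a\cap E_{a'})\le\eta^4(1+\eta^2)$. The number of events $E_a$ that occur thus has mean $\mu\ge1/\eta$ and variance at most $\mu+\mu^2\eta^2$. By Chebyshev's inequality, none occurs with probability at most $\eta+\eta^2\le2\eta$.

Suppose that $E_a$ occurs. Let $T$ be the tile of the grid $(qa,\,pQ/a)$ that contains $(x,y)$, and choose coordinates in which $B=[0,1)^2$. Then $T$ has width $\omega=a_0/a\in[1/(1+\eta^2),1]$ and height $1/\omega$. Its lower left corner lies in $[-\eta,0]\times[-2\eta,0]$. So both $T$ and $B$ contain $[0,1-2\eta)^2$ and lie in $[-2\eta,1+\eta)^2$.

The frame between these two squares does not depend on $a$, and its area is at most $11\eta$ times that of $B$. Its position is uniformly random, so it contains at most $11\eta$ points in expectation. If the frame is empty, then $B$ contains the same points as $T$, namely one. This proves the claim.

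*Not all nearby blocks are exact.* Let $N(i,j)$ be the number of points in cell $(i,j)$, and put
$$G(i,j)=\sum_{j'\in[p]}\ \sum_{j''\in[q]}N(i,j+j'+j'').$$
The sum of $G(\cdot,j)$ over $p$ consecutive arguments is the total count of $p$ blocks of size $p\times q$. The sum over $q$ consecutive arguments is the total count of $q$ blocks of size $q\times p$.

Choose positive integers $\alpha,\beta$ with $\alpha p-\beta q=1$ and $\alpha<q$. Then
$$G(i,j)=\sum_{i'=0}^{\alpha p-1}G(i+i',j)-\sum_{i'=1}^{\beta q}G(i+i',j).$$
So for each $(i,j)$ there is a list of $\alpha p+\beta q<2pq$ blocks whose exactness implies $G(i,j)=\alpha p-\beta q=1$.

Fix a block $B_0$. For each of its $pq$ cells $(i,j)$, take the list that belongs to $(i,j-p+1)$. Together with $B_0$, these are at most $2p^2q^2$ blocks. Since $13\eta\cdot2p^2q^2<1$, some choice of origin makes all of them exact.

For that origin, some cell $(i,j)$ of $B_0$ contains a point, and $G(i,j-p+1)=1$. But $j'+j''=p-1$ has $p$ solutions in $[p]\times[q]$. Hence $G(i,j-p+1)\ge p\,N(i,j)\ge2$, a contradiction. ∎

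### Proof of Corollary 7.3

(1) Maier and Tenenbaum [12] proved that $\Delta(n)>(\log\log n)^{1/4}$ for all $n$ outside a set of density zero. Fix $y$. By Theorem 7.2, $\Delta$ is bounded on those $P$ that have $\rho(P)\ge2$ and two distinct prime factors at most $y$. These $P$ therefore have density zero. The integers with fewer than two such prime factors have density
$$\prod_{p\le y}\Big(1-\frac1p\Big)\cdot\Big(1+\sum_{p\le y}\frac1{p-1}\Big),$$
which tends to $0$ as $y\to\infty$.

(2) We may assume that $P$ is not a prime power. Then Theorem 7.2 gives $\Delta(P)\le K$ for a constant $K$ that depends only on $S$. Hence $P$ has at most $K(\log P+2)$ divisors.

Let $p$ be a prime whose exponent $k$ in $P$ is largest, and put $c=P/p^k$ and $\Lambda=\sum_{p'\in S}\log p'$. Then $\log P\le k\Lambda$. If $c$ has $\tau(c)$ divisors, we obtain $(k+1)\tau(c)\le K(k\Lambda+2)$, and so $\tau(c)\le K(\Lambda+2)$. Only finitely many $c$ with prime factors in $S$ satisfy this bound. ∎
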